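# On Multiple Fixed Points in Double Q-Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning avoids overestimation by selecting an action with one estimator and evaluating it with another. Ren et al. (2021) found that the resulting underestimation can give a noisy Bellman operator several non-optimal fixed points. Their argument combines a derivative criterion with numerical solutions of two examples. In this paper, we give a short proof that needs neither smoothness nor numerical computation. If raising a target value by $h$ raises the output by more than $h$, then a self-loop can sustain the increase, so one fixed point yields a second. This proves the derivative criterion in full. It also applies directly to double and clipped double Q-learning, because the loss from selecting a wrong action is positive and vanishes as the action gap grows. We further show that the condition is necessary for algorithms that commute with constant shifts.

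## 1 Introduction

Q-learning maximizes over estimated action values, so zero-mean errors turn into an upward bias (Thrun and Schwartz, 1993). Double Q-learning (van Hasselt, 2010) and its clipped variant (Fujimoto et al., 2018) counter this effect with a second estimator, at the price of a downward bias. Ren et al. (2021) studied the stationary solutions of these methods and showed that they need not be unique. Their main result has two parts:

1. **A criterion** (their Proposition 2). If the expected output of an algorithm is differentiable in its target values and some partial derivative exceeds one, then some MDP has multiple approximate fixed points.
2. **The double estimators** (their Section 3.2 and Appendix A.5). Double Q-learning and clipped double Q-learning can have multiple non-optimal approximate fixed points.

For the first part, they find an interval on which the derivative exceeds one, deduce a steep chord, and fit an MDP to its endpoints. For the second, they solve the fixed-point equations numerically, once for each algorithm, and illustrate the steep slope with plots. We know of no later proof of either part.

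In this paper, we derive both parts from one perturbation argument. We choose the rewards so that a given value function is a fixed point, and then raise its value at one state. The self-loop and the choice of discount factor come from Ren et al. For the criterion, whose original proof is already short, our saving is the removal of its analytic step. The larger saving is in the second part, where two inequalities replace the numerical work for both algorithms. These inequalities hold for any number of actions and a broad class of noise distributions. The whole proof of the main result is in Appendices A.1 and A.2, and it uses no result of the earlier paper.

## 2 Background

A finite Markov decision process (MDP) has states $\mathcal S$, actions $\mathcal A$, transitions $P$, rewards $R$, and a discount factor $\gamma\in[0,1)$. Its optimal value $V^*(s)$ is the largest expected discounted return from $s$. Any $V:\mathcal S\to\mathbb R$ determines the *target values*

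$$
Q_V(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}[V(s')].
$$

Exact value iteration replaces $V(s)$ by the largest target at $s$, and $V^*$ is its only fixed point.

We write $\mathbf 1$ for the all-ones vector in $\mathbb R^{\mathcal A}$ and $\delta_a$ for the unit vector of action $a$. For an event $B$, we write $\mathbb E[Y;B]$ for the expectation of $Y$ times the indicator of $B$.

## 3 On the Origin of Multiple Fixed Points

In this section, we recall the noise model, state the two parts of the main result, and identify which algorithms are affected.

### 3.1 Modeling an Algorithm by Its Expected Output

We use the model of Ren et al. (2021). At a state $s$, an algorithm receives the targets $X=(x_a)_{a\in\mathcal A}$ and returns a random value, whose expectation is denoted by $f_s(X)$. A terminal state is the special case $f_s\equiv0$ with zero rewards.

Let $e_1(a)$ and $e_2(a)$ be the approximation errors at $s$. They are integrable, and their law does not depend on $X$. Put $\hat a=\arg\max_a(x_a+e_1(a))$, with a fixed rule for ties. The algorithms of interest are

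$$
\begin{aligned}
\text{Q-learning:}\quad & f_s(X)=\mathbb E[x_{\hat a}+e_1(\hat a)],\\
\text{double Q-learning:}\quad & f_s(X)=\mathbb E[x_{\hat a}+e_2(\hat a)],\\
\text{clipped double Q-learning:}\quad & f_s(X)=\mathbb E[x_{\hat a}+\min\{e_1(\hat a),e_2(\hat a)\}].
\end{aligned}
$$

**Definition 1 (Approximate Fixed Points; Ren et al., 2021).** We call $V$ an *approximate fixed point* if $V(s)=f_s(Q_V(s,\cdot))$ at every state $s$. It is *non-optimal* if $V\ne V^*$.

### 3.2 Obtaining a Second Fixed Point from the First

**A Worked Example.** Consider double Q-learning with two actions and independent errors uniform on $(-1,1)$. With targets $(1,0)$, the worse action is selected with probability $1/8$, so the expected output is $7/8$. With targets $(2,0)$, it is never selected, so the expected output is $2$. Raising one target by $1$ has raised the output by $9/8$.

Now take $\gamma=8/9$. Let the first action be a self-loop with reward $2/9$, and let the second terminate with reward $0$. The value $7/8$ produces the targets $(1,0)$, and the value $2$ produces the targets $(2,0)$. Both values are therefore fixed points, and only $2$ is optimal.

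**The General Condition.** The example uses nothing about the algorithm except that its output rose by more than its input.

**Proposition 1 (Criterion).** *Let the functions $f_s$ be arbitrary. Suppose that for some state $s$ and some $X\in\mathbb R^{\mathcal A}$, $u\in\{0,1\}^{\mathcal A}$ and $h>0$,*

$$
\Delta:=f_s(X+hu)-f_s(X)>h. \tag{1}
$$

*Then some deterministic two-state MDP has two distinct approximate fixed points. In particular, this holds whenever some partial derivative of some $f_s$ exceeds one at some point.*

The proof is given in Appendix A.1. The last sentence of the statement contains Proposition 2 of Ren et al. (2021).

**Remark.** The earlier proof passes from a derivative above one at a point to a derivative above one on an interval. Differentiability alone does not justify this step. The function $2x+x^2\sin(x^{-2})$, extended by $0$ at the origin, has derivative $2$ there and negative derivative arbitrarily nearby. The slip does not affect the statement, and our proof has no such step.

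**The Double Estimators.** Suppose that one action leads all the others by a gap $x$. A double estimator sometimes selects a wrong action and loses value by doing so. As the gap grows, this loss disappears. The output then gains both the increase in the gap and the recovered loss, which is condition (1).

**Proposition 2 (Multiple Non-Optimal Fixed Points).** *Let $|\mathcal A|\ge2$. Suppose that the errors $\{e_1(a),e_2(a)\}_{a\in\mathcal A}$ at a state $s$ are independent and identically distributed, with a density and mean zero. Then, in some deterministic two-state MDP, double Q-learning has two distinct approximate fixed points, both with $V(s)<V^*(s)$. If the errors are bounded below, the same holds for clipped double Q-learning.*

The proof is given in Appendix A.2. Both claims cover the uniform noise used by Ren et al. The first also covers the Gaussian noise in their simulations.

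### 3.3 Locating and Excluding the Extra Fixed Points

The two statements in this subsection supplement the main result and are not needed for its proof.

**Three Solutions.** Ren et al. report three numerical fixed points for each algorithm. For double Q-learning, the count in their example can be confirmed by hand. A similar example works for the clipped variant.

**Proposition 3 (Explicit Instances).** *Take two actions, $\gamma=0.99$, and independent errors uniform on $(-1,1)$. Let $a_0$ be a self-loop at $s_0$, and let every other state-action pair lead to $s_1$.*

1. *If $R(s_0,a_0)=1.1$ and all other rewards equal $1$, then double Q-learning has exactly three approximate fixed points, one of which is $V^*$.*
2. *If $s_1$ is terminal, $R(s_0,a_0)=0.36$ and $R(s_0,a_1)=0$, then clipped double Q-learning has at least three approximate fixed points.*

The proof is given in Appendix A.3.

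**The Role of Monotonicity.** Call $f_s$ *monotone* if $X\le Y$ coordinatewise implies $f_s(X)\le f_s(Y)$. At non-terminal states, all three algorithms of Section 3.1 satisfy

$$
f_s(X+k\mathbf 1)=f_s(X)+k\qquad\text{for all }X\text{ and all }k\in\mathbb R. \tag{2}
$$

For such algorithms, condition (1) accounts for every failure of uniqueness.

**Proposition 4 (Necessity).** *Assume (2) at every non-terminal state. If some $f_s$ is not monotone, then (1) holds. If every $f_s$ is monotone, then every MDP has exactly one approximate fixed point.*

The proof is given in Appendix A.4.

**Remark.** Standard Q-learning has $f_s(X)=\mathbb E[\max_a(x_a+e_1(a))]$, which is monotone. Its approximate fixed point is therefore unique. Ren et al. left this question open, although the contraction argument that answers it is classical (Blackwell, 1965; Rust, 1988).

## 4 Related Work

The closest work is Ren et al. (2021), to which we owe the problem, the main result, and the use of a self-loop whose discount factor is the reciprocal of a slope. Recovering rewards from prescribed action values is a familiar device in inverse reinforcement learning (e.g., Garg et al., 2021). The underestimation of the double estimator, and the conditioning argument that shows it, are due to van Hasselt (2010).

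Littman and Szepesvári (1996) proved that the fixed point remains unique when the maximum is replaced by any non-expansion. For maps satisfying (2), being a non-expansion is equivalent to being monotone (Crandall and Tartar, 1980), and our proof of Proposition 4 follows this idea. Asadi and Littman (2017) exhibited numerically a two-state MDP in which the Boltzmann operator has two fixed points. That operator is a special case of the double estimator: under independent centered Gumbel errors of scale $1/\beta$, action $a$ is selected with probability proportional to $e^{\beta x_a}$ (McFadden, 1974). Proposition 2 thus supplies such an MDP for every $\beta>0$.

## 5 Conclusion

In this paper, we have proved the multiplicity result of Ren et al. (2021) by comparing the output of an algorithm at two inputs. A self-loop sustains any increase that the algorithm amplifies. Double estimators amplify some increases because their selection loss vanishes as the action gap grows. The argument needs no smoothness and never solves a fixed-point equation.

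## References

K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. In *International Conference on Machine Learning*, 2017. arXiv:1612.05628.

D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36:226–235, 1965.

M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78:385–390, 1980.

S. Fujimoto, H. van Hoof, and D. Meger. Addressing function approximation error in actor-critic methods. In *International Conference on Machine Learning*, 2018. arXiv:1802.09477.

D. Garg, S. Chakraborty, C. Cundy, J. Song, and S. Ermon. IQ-Learn: Inverse soft-Q learning for imitation. In *Advances in Neural Information Processing Systems*, 2021.

M. L. Littman and C. Szepesvári. A generalized reinforcement-learning model: Convergence and applications. In *International Conference on Machine Learning*, pages 310–318, 1996.

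D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*. Academic Press, 1974.

Z. Ren, G. Zhu, H. Hu, B. Han, J. Chen, and C. Zhang. On the estimation bias in double Q-learning. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2109.14419.

J. Rust. Maximum likelihood estimation of discrete control processes. *SIAM Journal on Control and Optimization*, 26:1006–1024, 1988.

S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. In *Proceedings of the Connectionist Models Summer School*, 1993.

H. van Hasselt. Double Q-learning. In *Advances in Neural Information Processing Systems*, 2010.

## A Deferred Proofs

### A.1 The Criterion

*Proof of Proposition 1.* Take two states $s$ and $\bar s$, and set $\gamma=h/\Delta\in(0,1)$. At $s$, let the actions with $u_a=1$ be self-loops. Let every other state-action pair lead to $\bar s$.

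Put $V(s)=f_s(X)$ and $V(\bar s)=f_{\bar s}(0)$. Choose the rewards so that the targets of $V$ are $X$ at $s$ and $0$ at $\bar s$. That is, each reward is the desired target minus $\gamma$ times the value of the successor. Then $V$ is an approximate fixed point.

Now add $\Delta$ to $V(s)$. The targets at $\bar s$ do not change. The targets at $s$ become $X+\gamma\Delta u=X+hu$, so the output at $s$ also rises by $\Delta$. This gives a second approximate fixed point.

Finally, if $\partial f_s/\partial x_a>1$ at $X$, then (1) holds with $u=\delta_a$ and small $h>0$, by the definition of the derivative. ∎

### A.2 Double and Clipped Double Q-Learning

*Proof of Proposition 2.* Give one action $a_0$ the target $x$ and all the others the target $0$, and write $g(x)=f_s(x\delta_{a_0})$. Let

$$
J=\arg\max_{a\ne a_0}e_1(a),\qquad D=e_1(J)-e_1(a_0).
$$

The algorithm selects $a_0$ when $D<x$ and $J$ when $D>x$.

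Let $-m$ and $M$ be the infimum and supremum of the support of the errors. Since the errors have a density and mean zero, $m,M\in(0,\infty]$. By independence, $D$ has no atoms, and the supremum of its support is $b=m+M$. Hence $\mathbb P(D>x)$ is positive for $x<b$ and tends to $0$ as $x\uparrow b$.

**The loss is positive and vanishes.** Let $\eta=e_2$ for double Q-learning and $\eta=\min\{e_1,e_2\}$ for the clipped variant. The output is $x+\eta(a_0)$ when $D<x$ and $\eta(J)$ when $D>x$. Therefore

$$
g(x)=x+c-\ell(x),\qquad c=\mathbb E[\eta(a_0)]\le0,\qquad \ell(x)=\mathbb E[x+\eta(a_0)-\eta(J);\,D>x]. \tag{3}
$$

Conditionally on $e_1$, both $e_2(a_0)$ and $e_2(J)$ have mean zero. In the clipped case, we also have $\eta(a_0)\ge-m>-\infty$ and $\eta(J)\le e_2(J)$. Thus

$$
\ell(x)=x\,\mathbb P(D>x)\quad\text{(double)},\qquad \ell(x)\ge(x-m)\,\mathbb P(D>x)\quad\text{(clipped)}. \tag{4}
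$$

So $\ell$ is positive on the nonempty interval $(0,b)$ or $(m,b)$, respectively. In both cases, dominated convergence gives

$$
\ell(x)\le\mathbb E[D+\eta(a_0)-\eta(J);\,D>x]\longrightarrow0\qquad\text{as }x\uparrow b.
$$

**Two non-optimal fixed points.** We may therefore pick $x<y$ with $\ell(x)>\ell(y)>0$. By (3), $g(y)-g(x)>y-x$. This is (1) with $X=x\delta_{a_0}$, $u=\delta_{a_0}$ and $h=y-x$.

Appendix A.1 now gives an MDP with two approximate fixed points, at which the self-loop $a_0$ has target $z=x$ and $z=y$, respectively. At either fixed point,

$$
V(s)=g(z)<z=R(s,a_0)+\gamma V(s).
$$

Hence $V(s)<R(s,a_0)/(1-\gamma)$. The right-hand side is the return from repeating $a_0$ forever, so it is at most $V^*(s)$. ∎

### A.3 The Explicit Instances

*Proof of Proposition 3.* We use (3) and (4), which hold for every real $x$. Here $m=1$ and $|D|\le2$. For $0\le x\le2$, the event $\{D>x\}$ is a right triangle with legs $2-x$ in a square of area $4$. Thus $\mathbb P(D>x)=(2-x)^2/8$.

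**Part 1.** At $s_1$, the fixed-point equation reads $V(s_1)=1+0.99V(s_1)$, so $V(s_1)=100$. The targets at $s_0$ are then $(100+x,100)$, where $x=0.99V(s_0)-98.9$. By (2), and by (3) with $c=0$, the remaining equation is $V(s_0)=100+x-\ell(x)$. Equivalently,

$$
x+99\,\ell(x)=10.
$$

There is no solution with $x\le0$, because $\ell(x)\le0$ there. For $x\ge2$ we have $\ell(x)=0$, so the only solution in that range is $x=10$. It gives $V(s_0)=110=V^*(s_0)$.

On $[0,2]$, the left-hand side is the cubic $x+99x(2-x)^2/8$. This cubic takes the values $0$, $107/8$ and $2$ at $x=0,1,2$, and it tends to $+\infty$. It therefore equals $10$ exactly once in each of $(0,1)$, $(1,2)$ and $(2,\infty)$. The first two of these roots give the other two fixed points.

**Part 2.** The minimum of two independent uniform errors has mean $c=-1/3$. With $x=0.36+0.99V(s_0)$, the equation $V(s_0)=g(x)$ becomes

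$$
x+99\,\ell(x)=3.
$$

Since $D$ has no atoms, $\ell$ is continuous by dominated convergence. Since $\eta(a_0)$ and $\eta(a_1)$ have the same mean, $\ell(-2)=-2$. By (4), $\ell(3/2)\ge1/64$. Finally, $\ell(x)=0$ for $x\ge2$.

The left-hand side is thus $-200$ at $x=-2$, at least $195/64>3$ at $x=3/2$, and $2$ at $x=2$. There are solutions in $(-2,3/2)$ and in $(3/2,2)$, and $x=3$ is a third. ∎

### A.4 Necessity of the Condition

*Proof of Proposition 4.* Suppose that $f_s$ is not monotone, so that $s$ is not terminal. By changing one coordinate at a time, we find a vector $X$, an action $a$ and $h>0$ with $f_s(X-h\delta_a)>f_s(X)$. For $u=\mathbf 1-\delta_a$, equation (2) gives

$$
f_s(X+hu)=f_s(X-h\delta_a)+h>f_s(X)+h,
$$

which is (1).

Suppose instead that every $f_s$ is monotone. From $X\le Y+\|X-Y\|_\infty\mathbf 1$ and (2), we get $f_s(X)-f_s(Y)\le\|X-Y\|_\infty$ for all $X$ and $Y$. This bound is trivial at terminal states. Since $\|Q_V-Q_{V'}\|_\infty\le\gamma\|V-V'\|_\infty$, the map $V\mapsto\bigl(f_s(Q_V(s,\cdot))\bigr)_{s\in\mathcal S}$ is a $\gamma$-contraction of $\mathbb R^{\mathcal S}$. By Banach's theorem, it has exactly one fixed point. ∎
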